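# Estimating a Subgraph Generated Model without Knowing Its Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a subgraph generated model (SUGM), connected subgraphs form independently and only their union is observed. The existing estimation theory starts from a known, fixed list of subgraph types. We determine how far that assumption can be removed. Consider one network on $n$ nodes without covariates. Suppose only that generated subgraphs have at most $m$ nodes, where $\log n\le m\le n^{1-\delta}$, and that degrees, counted with multiplicity, have mean at most $d\le n^{o(1)}$ and variance at most $v\in[d,dm]$. For any fixed connected shape, we estimate the rate per node at which it forms directly. The minimax error, relative to $d$, lies between $ce^{-C\Gamma}$ and $Ce^{-c\Gamma}$ for an explicit index $\Gamma$. When $m\ge\log^2n$, uniformly consistent estimation is possible if and only if $\log^2n/d+\log^3n/v\to\infty$. When $d\ge\log^4n$, it is possible if and only if $m=o((\log n/\log d)^2)$. The upper bound is attained by linear programming, and the lower bound comes from an explicit pair of models.

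## 1. Introduction

Many economic relationships are formed in groups, while surveys record them in pairs. A triangle in a favor network may be an agreement among three households. It may also be one corner of a larger arrangement. Theories of cooperation treat these differently, so it matters which groups actually formed.

Chandrasekhar and Jackson (2016) introduced SUGMs to study such questions. They prove that every SUGM is identified, and they give estimators that use a single large network. Their asymptotic results take the list of subgraph types to be known and fixed, and they leave the data-driven choice of that list to future work.

The list matters. If the true model generates bow-ties (two triangles sharing a node), then fitting links and triangles finds many triangles although none formed on its own. We ask when the formation rate of one shape can be estimated without knowing which other shapes are present.

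### 1.1. Alternative Approaches to an Unknown List

Random graphs built from general families of subgraphs are studied by Karrer and Newman (2010) and by Bollobás, Janson, and Riordan (2011). Their subject is the structure of the resulting network.

A second literature selects the subgraphs from data by description length or Bayesian methods (Wegner, 2014; Young, Petri, and Peixoto, 2021; Wegner and Olhede, 2024). It is the closest to ours in purpose. We know of no minimax rates or consistency thresholds for that problem.

A third literature gives conditions for recovering a random hypergraph from its graph projection (Bresler, Guo, and Polyanskiy, 2024; Gong, Li, and Xu, 2025; Morgan and Guo, 2026). There the generated subgraphs are cliques with finitely many known sizes.

Our analytic tools have precedents outside of networks. Duval (2014) shows that a compound Poisson process cannot be estimated when too many jumps are aggregated. Recovering a polynomial from a short arc of the circle (Borwein and Erdélyi, 1997) underlies results on trace reconstruction and population recovery (De, O'Donnell, and Servedio, 2017; Nazarov and Peres, 2017; Polyanskiy, Suresh, and Wu, 2017). Their cube-root exponents have the same origin as our $\log^3n$. The square in our size threshold is that of approximate inclusion-exclusion (Linial and Nisan, 1990), and our extremal polynomial adapts one of Špalek (2008).

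### 1.2. Our Deconvolution Approach

A natural way to avoid a list is to study the small components of the network, since a component cannot be part of anything larger. Small components typically disappear once the average degree is a large multiple of $\log n$. We show that estimation remains possible well beyond that point, and we find where it stops.

For each observed copy of a shape, we count the links that leave it. Some belong to the subgraph that generated the copy. The rest are noise, whose law can be read from the degree distribution. Removing the noise reveals how many copies had no outgoing links of their own. This reduction holds uniformly over lists, and a construction shows that no other use of the network improves the order of the error exponent.

Section 2 describes the model, and Section 3 states the upper and lower bounds. Section 4 gives examples. Section 5 states the result on polynomials behind both bounds. Proofs are in the appendices.

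## 2. A Model with an Unknown List of Subgraphs

### 2.1. Subgraphs and SUGMs

An *atom* is a connected graph with at least one link and with nodes in $\{1,\dots,n\}$. Each atom $A$ forms independently with a probability $\beta_A<1$ that depends only on its isomorphism type. The observed network $g$ is the union of the atoms that form. This is a SUGM without covariates, and its list consists of the types with $\beta_A>0$.

Let $\lambda_A=-\log(1-\beta_A)$. Equivalently, each atom has an independent Poisson$(\lambda_A)$ number of *occurrences*, and $g$ is their union. Let $D_i$ be the sum of the degrees of node $i$ in all occurrences, which is its degree counted with multiplicity.

### 2.2. What the Researcher Knows

Let $\mathcal M_n(d,v,m)$ be the class of SUGMs in which no atom with more than $m$ nodes forms, and

$$
\mathrm E[D_i]=\sum_A\lambda_A\deg_A(i)\le d,\qquad \mathrm{var}(D_i)=\sum_A\lambda_A\deg_A(i)^2\le v .
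$$

The bounds may depend on $n$. Unless stated otherwise, we assume that, for a fixed $\delta\in(0,1)$,

$$
1\le d\le n^{o(1)},\qquad \log n\le m\le n^{1-\delta},\qquad d\le v\le dm. \tag{2.1}
$$

The range of $v$ is not a real restriction, because $\mathrm E[D_i]\le\mathrm{var}(D_i)\le m\,\mathrm E[D_i]$. Taking $v=dm$ leaves the variance unconstrained.

Fix a connected graph $H$ on $h\ge2$ nodes, such as a link, triangle, clique, or star. The parameter of interest is

$$
\theta_H=\frac1n\sum_{A\cong H}\lambda_A .
$$

Up to a factor $1+O(d/n)$, this is the expected number of directly generated copies of $H$ per node. It has order $d$ when type $H$ supplies a constant share of the permitted links. We therefore call an estimator *uniformly consistent* if $(\hat\theta_H-\theta_H)/d\to0$ in probability, uniformly over the class.

Below, $c$ and $C$ are positive constants that depend only on $H$ and $\delta$.

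## 3. Estimation and Asymptotics

The difficulty of the problem is summarized by one index. Define

$$
\alpha=\max\left\{\frac{\log n}{d},\sqrt{\frac{\log n}{v}}\right\},\qquad
K=\frac{\log n}{\log\left(e+\frac{\log n}{\alpha m}\right)},\qquad
\Gamma=\min\left\{\log n,\ \alpha\log n+\frac{K^2}{m}\right\}.
$$

Under (2.1), $K\le\log n\le m$. Also $K\to\infty$, because $\log n/(\alpha m)\le d$.

### 3.1. The Challenge of Larger Subgraphs

Let $J$ be a connected graph with $|J|$ nodes and $e(J)\ge1$ links. An *embedding* $\iota$ of $J$ in a graph $A$ is an isomorphism from $J$ onto an induced subgraph of $A$. Let $\mathrm{out}_A(\iota)$ be the number of links of $A$ with exactly one end in its image. Define

$$
G_J(z)=\frac1n\sum_A\lambda_A\sum_{\iota:J\to A}z^{\mathrm{out}_A(\iota)},\qquad F(z)=\mathrm E[z^{D_1}].
$$

Since atoms are connected, $G_H(0)=\mathrm{aut}(H)\,\theta_H$, where $\mathrm{aut}(H)$ counts automorphisms. The other coefficients of $G_H$ count copies of $H$ inside larger atoms. The observable counterparts are

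$$
S_J(z)=\frac1n\sum_{\iota:J\to g}z^{\mathrm{out}_g(\iota)},\qquad \hat F(z)=\frac1n\sum_iz^{\deg_g(i)} .
$$

An observed copy may also be assembled from several atoms. A *splitting* $\mathcal P$ of $J$ is a partition of its links into connected subgraphs such that every cycle of $J$ lies in one part. The parts are induced subgraphs. Their spanning trees combine to a spanning tree of $J$, so

$$
\sum_{P\in\mathcal P}(|P|-1)=|J|-1. \tag{3.1}
$$

Links, cliques, and cycles have only the splitting with one part.

Let $L=\lceil d\log^2n\rceil$. For a power series $\Phi=\sum_a\Phi_az^a$, set $\|\Phi\|=\sum_{a\le L}|\Phi_a|$. This seminorm is submultiplicative.

**Proposition 1.** *Assume (2.1). For every connected $J$ with $2\le|J|\le h$, uniformly over $\mathcal M_n(d,v,m)$,*

$$
\mathrm E\|\hat F-F\|+\mathrm E\Big\|S_J-F^{|J|}\sum_{\mathcal P}\prod_{P\in\mathcal P}G_P\Big\|\le n^{-\delta/2+o(1)} .
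$$

For a triangle $T$, this says that $S_T\approx F^3G_T$, whatever else is on the list.

### 3.2. A Minimum Distance Estimator

Let $\mathcal B$ be the set of polynomials $\Phi$ of degree at most $\min\{L,hm\}$ with $0\le\Phi_a\le d(a+h)^{h-2}$. Take the connected induced subgraphs $J$ of $H$ with at least one link, in order of increasing number of links. For each, choose

$$
\hat G_J\in\operatorname*{argmin}_{\Phi\in\mathcal B}\Big\|S_J-\hat F^{|J|}\Big(\Phi+\sum_{\mathcal P:\,|\mathcal P|\ge2}\ \prod_{P\in\mathcal P}\hat G_P\Big)\Big\|. \tag{3.2}
$$

Set $\hat\theta_H=\hat G_H(0)/\mathrm{aut}(H)$. Each step is a linear program, so for fixed $H$ the estimator takes polynomial time. It uses $d$ and $m$, but not $v$.

**Theorem 1.** *Assume (2.1). For every fixed connected $H$,*

$$
\sup_{\mathcal M_n(d,v,m)}\Pr\left(|\hat\theta_H-\theta_H|>C\,d\,e^{-c\Gamma}\right)\to0 .
$$

### 3.3. A Matching Lower Bound

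The estimator uses only a few histograms. The next result applies to every estimator.

**Theorem 2.** *Assume (2.1), with $d\le n^{o(1)}$ relaxed to $d\le\sqrt n$. For every fixed connected $H$ and all large $n$, there are two models in $\mathcal M_n(d,v,m)$ whose laws of $g$ are within $n^{-3}$ in total variation and whose parameters satisfy*

$$
|\theta_H^+-\theta_H^-|\ge c\,d\,e^{-C\Gamma}.
$$

In the main construction, both models generate the same background of stars. They also generate copies of $H$ with extra links attached at one node. The models differ in the law of the number of extra links, and in particular in the chance that there are none. The stars centered at that node conceal the difference. Even $o(n^3)$ independent networks cannot distinguish the pair.

Together, the theorems place the minimax error relative to $d$, at confidence level $2/3$, between $ce^{-C\Gamma}$ and $Ce^{-c\Gamma}$.

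**Corollary 1.** *Under (2.1), a uniformly consistent estimator of $\theta_H$ exists if and only if*

$$
\frac{\log^2n}{d}+\frac{\log^3n}{v}+\frac{K^2}{m}\to\infty .
$$

The condition is the same for every shape. At this level, the rate of bare links is as hard to estimate as that of any other subgraph.

## 4. Examples

We continue to assume (2.1). If $d=O(\log n)$, then $\Gamma$ has order $\log n$, and the error decays as a power of $n$ for every list.

### 4.1. Example 1: Only the Mean Degree Is Bounded

Let $m\ge\log^2n$ and $v=dm$. Then $K^2/m\le1$ and $\log^3n/v\le\log n/d$. Uniform consistency is possible exactly when $d=o(\log^2n)$. For $\log n\le d=o(\log^2n)$, the minimax relative error is $\exp(-\Theta(\log^2n/d))$.

Some cap on subgraph size is needed here. Take the links-only model with rate $d/n$ per pair and $d\ge2\log n$. Build a second model with $m=n$, in which each connected spanning graph $A$ has $\lambda_A$ equal to its probability under the first. With probability tending to $1/e$ there is exactly one occurrence, and $g$ then has asymptotically the law of the first model. Yet no bare links form in the second, so the link rate cannot be estimated consistently in both.

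### 4.2. Example 2: Degree Variance Comparable to the Mean

Let $m\ge\log^2n$ and $v=O(d)$, as in a links and triangles model. Uniform consistency is now possible exactly when $d=o(\log^3n)$. For $\log n\le d=o(\log^3n)$, the minimax relative error is

$$
\exp\left(-\Theta\left(\sqrt{\log^3n/d}\right)\right).
$$

### 4.3. Example 3: Denser Networks

Let $d\ge\log^4n$. The first two terms in Corollary 1 vanish. If $m\le\log^2n$, then $d^{1/8}\le\log n/(\alpha m)\le d$, so $K$ has order $\log n/\log d$. If $m>\log^2n$, then $K^2/m\le1$. Thus uniform consistency is possible exactly when

$$
m=o\left((\log n/\log d)^2\right).
$$

Theorem 2 also covers $d=n^\gamma$ with $0<\gamma\le1/2$, where $\Gamma$ is bounded. At those degrees, admitting unknown subgraphs on $\log n$ nodes already rules out uniform consistency for every $H$.

## 5. An Extrapolation Theorem for Polynomials

Proposition 1 determines $G_H$ accurately wherever $|F|$ exceeds a small negative power of $n$. This includes an arc of length about $\alpha$ near $z=1$, whereas we need the value at $z=0$.

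An accuracy of $n^{-c}$ on that arc gives the term $\alpha\log n$ in $\Gamma$. A bound on the degree of the polynomial extends the arc to length about $K/m$, with accuracy $e^{-cK}$. This gives the term $K^2/m$.

**Theorem 3.** *Let $\alpha>0$ and $m\ge\log n$, and define $K$ and $\Gamma$ as above. The following hold for large $n$.*

*(i) Suppose $K\to\infty$, and fix $h\ge2$ and $\eta\in(0,1)$. Let $\Delta$ be a polynomial of degree at most $hm$ with $|\Delta_a|\le(1+a)^{h-2}$. If $|\Delta(e^{i\phi})|\le n^{-\eta}$ for $|\phi|\le\eta\min\{\alpha,1\}$, then $|\Delta(0)|\le Ce^{-c\Gamma}$. The constants depend only on $h$ and $\eta$.*

*(ii) There are absolute constants $c,C>0$ and $c_0\in(0,1/6000]$ such that, if $\Gamma\le c_0\log n$, some real polynomial $\Delta$ of degree at most $m/2$ satisfies*

$$
\Delta(1)=0,\qquad\sum_a(1+a)^2|\Delta_a|\le1,\qquad\Delta(0)\ge\max\{ce^{-C\Gamma},n^{-1/2}\},
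$$

*and $|\Delta(e^{i\phi})|\le n^{-10}$ for $|\phi|\le2000\alpha$.*

## 6. Concluding Remarks

At bounded or logarithmic degree, any fixed formation rate can be estimated without a list of subgraphs, provided that subgraphs have at most $n^{1-\delta}$ nodes. This remains true for $d=o(\log^2n)$, and for $d=o(\log^3n)$ when the degree variance is comparable to the mean. Beyond those points, further restrictions on the list are needed.

We have not matched the constants in the exponent or derived a limiting distribution. Covariates, and size bounds below $\log n$, are also outside our characterization.

## Appendix A. Proofs

We use two standard results. Let $\mathcal A$ be the multiset of occurrences.

- *The Mecke formula* (Last and Penrose, 2017, Theorem 4.4). The expected sum of $\varphi(A_1,\dots,A_j,\mathcal A)$ over tuples of distinct occurrences equals $\sum_{A_1,\dots,A_j}\lambda_{A_1}\cdots\lambda_{A_j}\,\mathrm E\,\varphi(A_1,\dots,A_j,\mathcal A+A_1+\dots+A_j)$.
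- *The Efron–Stein inequality* (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1). If switching atom $A$ on or off changes a statistic by at most $t_A$, then its variance is at most $\sum_A\beta_At_A^2$.

By symmetry, the total rate of atoms containing a given node is at most $d$. For a given link it is at most $d/(n-1)$, and for two given nodes it is at most $md/(n-1)$.

For connected $J$ with $2\le|J|\le h$, we also have

$$
G_{J,a}\le d(a+h)^{h-2},\qquad G_{J,a}=0\ \text{ for } a>hm. \tag{A.1}
$$

Indeed, if $\mathrm{out}_A(\iota)=a$, then every node of the image has degree at most $a+h$ in $A$. There are $2e(A)$ choices for the image of a first link, and at most $a+h$ choices for each further node. Finally, $\sum_A2e(A)\lambda_A\le nd$.

Hence the truncation of $G_J$ at degree $L$ lies in $\mathcal B$. Every element of $\mathcal B$ has seminorm at most $n^{o(1)}$, and $\|F\|,\|\hat F\|\le1$. All $o(1)$ terms below are uniform over the class.

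**Proof of Proposition 1.**

*Step 1: Few nodes are bad.* Call node $i$ *light* if $D_i\le L+h$. A *detour* consists of a path and distinct occurrences $B_0,B_1,\dots,B_j$ with these properties:

- the path has between one and $h$ links, and all its nodes are light;
- it is a concatenation of nonempty paths in $B_1,\dots,B_j$;
- both of its endpoints are nodes of $B_0$.

Call a node *bad* if it is an endpoint of a detour, or of a link that lies in two occurrences.

The expected number of nodes of the second kind is $O(d^2)$. For detours, apply the Mecke formula. There are $n$ starting nodes. Given the start of a segment, the sum over its atom and its path contributes at most $dh(L+h)^h$. The sum over $B_0$ contributes at most $md/(n-1)$. Since $j\le h$, the expected number of bad nodes is at most $mn^{o(1)}$.

*Step 2: Observed copies correspond to splittings.* A *configuration* consists of an injection $\iota$ from the nodes of $J$ into $\{1,\dots,n\}$, a splitting $\mathcal P$, and distinct occurrences $(A_P)_{P\in\mathcal P}$ such that $\iota$ restricts to an embedding of each $P$ in $A_P$. Write $U$ for the image of $\iota$, and call $\sum_{u\in U}D_u-2e(J)$ the *excess*. Let $\tilde S_J(z)$ be $1/n$ times the sum of $z^{\text{excess}}$ over configurations.

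Consider a configuration with excess at most $L$, or an embedding in $g$ with $\mathrm{out}_g\le L$, and suppose that $U$ has no bad node. In both cases all nodes of $U$ are light, $g[U]$ is connected, and every link meeting $U$ lies in exactly one occurrence. We claim:

$(*)$ Every path in $g[U]$ whose endpoints are nodes of an occurrence $B$ consists of links of $B$.

Take a shortest counterexample, over all $B$. No interior node belongs to $B$, since splitting the path there would give a shorter counterexample. Hence no link of the path belongs to $B$. If two of its links belong to another occurrence, then by minimality so do all links between them. The path is therefore a detour with $B_0=B$, which is a contradiction.

Given an embedding in $g$, group the links of $g[U]$ by occurrence. By $(*)$, each group is connected and each cycle lies in one group. Each group is also induced in its occurrence. This gives a configuration, and it is the only one with that $\iota$.

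Conversely, given a configuration, suppose that $xy$ is a link of $g[U]$ outside $\iota(J)$, and let $B$ be its occurrence. By $(*)$, a path from $x$ to $y$ in $\iota(J)$ lies in $B$. So $B=A_P$ for a part $P$ with $x,y\in\iota(P)$. This contradicts the fact that $\iota(P)$ is induced in $A_P$. Thus $\iota$ is an embedding in $g$, and its excess equals $\mathrm{out}_g(\iota)$.

Any one node lies in at most $n^{o(1)}$ embeddings with $\mathrm{out}_g\le L$, and in at most $n^{o(1)}$ configurations with excess at most $L$, because all degrees involved are at most $L+h$. Step 1 now gives

$$
\mathrm E\|S_J-\tilde S_J\|\le n^{o(1)}m/n .
$$

*Step 3: The mean.* Let $F_U$ be the generating function of $\sum_{u\in U}D_u$. The Mecke formula gives

$$
\mathrm E\tilde S_J=\frac1n\sum_\iota\sum_{\mathcal P}F_U\prod_{P\in\mathcal P}W_{P,\iota},\qquad
W_{P,\iota}(z)=\sum_{A:\ \iota\text{ embeds }P\text{ in }A}\lambda_A\,z^{\sum_{u\in U}\deg_A(u)-2e(P)} .
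$$

Replace the exponent in $W_{P,\iota}$ by $\mathrm{out}_A(\iota|_P)$. By symmetry, the result is $nG_P/(n)_{|P|}$, where $(n)_k$ is the falling factorial.

The replacement can only lower exponents. It affects only atoms that contain a node of $U\setminus\iota(P)$. For each value of $\mathrm{out}_A(\iota|_P)$, those atoms carry at most a fraction $hm/(n-h)$ of the rate, again by symmetry. Therefore

$$
\left\|\frac{(n)_{|P|}}nW_{P,\iota}-G_P\right\|\le\frac{2hm}{n-h}\|G_P\|\le n^{o(1)}\frac mn .
$$

Atoms meeting $U$ in two or more nodes have total rate $O(md/n)$. Without them, the degrees of the nodes of $U$ are independent. Hence $\|F_U-F^{|J|}\|=O(md/n)$. By (3.1),

$$
\frac{(n)_{|J|}}n\prod_{P\in\mathcal P}\frac n{(n)_{|P|}}=1+O(1/n).
$$

It follows that $\|\mathrm E\tilde S_J-F^{|J|}\sum_{\mathcal P}\prod_PG_P\|\le n^{o(1)}m/n$.

*Step 4: Fluctuations.* Switching atom $A$ affects only embeddings that meet its nodes. It therefore changes each coefficient of $S_J$ or $\hat F$ of degree at most $L$ by at most $|A|n^{-1+o(1)}$. Also $\sum_A\beta_A|A|^2\le mnd$. By the Efron–Stein inequality, each such coefficient has standard deviation at most $n^{o(1)}\sqrt{m/n}$.

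There are $L+1=n^{o(1)}$ coefficients. Finally, $\|\mathrm E\hat F-F\|=O(d^2/n)$, since $D_i=\deg_g(i)$ unless a link at $i$ lies in two occurrences. The proposition follows from $m\le n^{1-\delta}$. ∎

**Proof of Theorem 1.** Let $\zeta=n^{-2\delta/5}$. By Proposition 1 and Markov's inequality, with probability tending to one both discrepancies in that proposition are at most $\zeta$, for every $J$ used in (3.2). We work on this event.

We first show by induction on the number of links that

$$
\|F^{|J|}(\hat G_J-G_J)\|\le\zeta n^{o(1)}. \tag{A.2}
$$

For a splitting with at least two parts, replace the factors $\hat G_P$ by $G_P$ one at a time. Since $|P|\le|J|$, the induction hypothesis gives

$$
\Big\|F^{|J|}\Big(\prod_P\hat G_P-\prod_PG_P\Big)\Big\|\le\zeta n^{o(1)}.
$$

Thus, for every $\Phi\in\mathcal B$, the objective in (3.2) is within $\zeta n^{o(1)}$ of $\|F^{|J|}(G_J-\Phi)\|$. The latter vanishes at the truncation of $G_J$, which lies in $\mathcal B$. This proves (A.2).

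Let $\Delta$ be $\hat G_H$ minus the truncation of $G_H$, and let $r=1-1/(2d)$. For $|z|=r$ and large $n$,

$$
|F(z)^h\Delta(z)|\le\|F^h\Delta\|+r^L\|\Delta\|\le n^{-\delta/3},
$$

because $r^L\le\exp(-\tfrac12\log^2n)$.

Write $F(z)=\exp\sum_j\nu_j(z^j-1)$, where $\nu_j$ is the rate of atoms in which node $1$ has degree $j$. Then $\sum_jj\nu_j\le d$ and $\sum_jj^2\nu_j\le v$. Since $1-r^j\cos j\phi\le j(1-r)+\min\{j|\phi|,j^2\phi^2/2\}$,

$$
|F(re^{i\phi})|\ge\exp\left(-\tfrac12-\min\{d|\phi|,\ v\phi^2/2\}\right).
$$

Take $\eta=\delta/(12h)$. For $|\phi|\le\eta\alpha$, the minimum is at most $\eta\log n$. Hence $|\Delta(re^{i\phi})|\le e^{h/2}n^{-\delta/4}\le n^{-\eta}$ for large $n$.

By the definition of $\mathcal B$, the polynomial $\Delta(rz)/(dh^h)$ satisfies the hypotheses of Theorem 3(i). So $\mathrm{aut}(H)\,|\hat\theta_H-\theta_H|=|\Delta(0)|\le Cde^{-c\Gamma}$. ∎

**Proof of Theorem 2.** If $\Gamma>c_0\log n$, compare the empty model with the model that generates only $H$, with $\theta_H=n^{-4}$. Their distance is at most $n^{-3}$, and $n^{-4}\ge de^{-5\Gamma/c_0}$.

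Now suppose $\Gamma\le c_0\log n$, so that $\alpha\le c_0$ and $d\ge6000\log n$. Take $\Delta$ from Theorem 3(ii). Let $\Delta_a^+$ and $\Delta_a^-$ be the positive and negative parts of its coefficients. They have the same sum $\rho$, because $\Delta(1)=0$. Put

$$
\varepsilon=\frac1{8h^4},\qquad w=\min\left\{\frac vd,\ \frac d{1200\log n}\right\}\ge1,\qquad b=\lceil w/2\rceil\in[w/2,w].
$$

*The two models.* A *draw* at node $i$ is a link from $i$ to a uniformly random other node. Draws are independent and may repeat. Fix a root in $H$. At each node $i$, generate independent Poisson numbers of the following objects:

- for each $1\le j\le b$, at rate $d/(8b^2)$, the union of $j$ draws;
- for each $a\ge0$, at rate $\varepsilon d\Delta_a^\pm$, the union of $a$ draws and a uniformly random copy of $H$ rooted at $i$.

Each object is an atom. The counts of the different atoms are independent Poisson variables whose rates are invariant under relabeling. So each sign defines a SUGM.

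*Both models lie in the class.* For large $n$, atoms have at most $\max\{b+1,h+m/2\}\le m$ nodes. An atom with $k$ links has degree sum $2k$ and squared degree sum at most $4k^2$.

Objects of the first kind therefore contribute at most $d/4$ to $\mathrm E[D_i]$, and at most $db/2\le v/2$ to $\mathrm{var}(D_i)$. Objects of the second kind have at most $h^2(1+a)$ links. They contribute at most $4h^4\varepsilon d=d/2$ to each quantity.

*The parameters differ.* Objects of the first kind contribute equally to $\theta_H^+$ and $\theta_H^-$. An object of the second kind is a copy of $H$ if $a=0$. If $a\ge1$, it is one with probability at most $h/(n-1)$. Hence

$$
\theta_H^+-\theta_H^-\ge\varepsilon d\left(\Delta(0)-\frac h{n-1}\right)\ge\frac{\varepsilon d\,\Delta(0)}2\ge c\,d\,e^{-C\Gamma}.
$$

*The networks are close.* Let $X$ be the total number of draws at a node in objects of the first kind. For $|\phi|\le\pi$,

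$$
\frac1b\sum_{j=1}^b(1-\cos j\phi)\ge\frac1{15}\min\{1,b^2\phi^2\}.
$$

If $b|\phi|\le\pi$, this follows from $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$. Otherwise, it follows from $\sum_{j=1}^b\cos j\phi\le\pi/(2|\phi|)<b/2$. Thus

$$
|\mathrm Ee^{i\phi X}|\le\exp\left(-\tfrac1{120}\min\{d/b,\ db\phi^2\}\right).
$$

We have $d/b\ge1200\log n$ and $db\ge\log n/(2400\alpha^2)$. So $|\mathrm Ee^{i\phi X}|\le n^{-10}$ for $2000\alpha\le|\phi|\le\pi$.

Let $\mu$ be the convolution of the sequence $(\Delta_a)$ with the law of $X$. Its Fourier transform is at most $n^{-10}$ in modulus everywhere: use Theorem 3(ii) for $|\phi|\le2000\alpha$, and the preceding bound elsewhere. Every entry of $\mu$ is then at most $n^{-10}$ in absolute value. Since $\mathrm EX\le d/8$,

$$
\sum_a|\mu_a|\le(n^5+1)n^{-10}+\Pr(X>n^5-m)\le3dn^{-5}.
$$

The number $N_i$ of objects of the second kind at $i$, and their copies of $H$, have the same law in both models. Condition on these for all $i$. The law of $g$ then depends only on the total numbers of draws at the nodes.

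These totals are independent. The total at $i$ is distributed as $X$ plus $N_i$ independent variables with law $\Delta^\pm/\rho$. Changing the law of one summand costs at most $\sum_a|\mu_a|/(2\rho)$ in total variation. Since $\mathrm EN_i=\varepsilon d\rho$, the distance between the two laws of $g$ is at most

$$
\tfrac12n\varepsilon d\sum_a|\mu_a|\le d^2n^{-4}\le n^{-3}.\qquad∎
$$

**Proof of Corollary 1.** The condition is equivalent to $\Gamma\to\infty$, which suffices by Theorem 1. If $\Gamma$ is bounded along a subsequence, Theorem 2 gives indistinguishable models whose values of $\theta_H/d$ stay a fixed distance apart. ∎

## Appendix B. Proof of Theorem 3

### B.1. The Upper Bound

We first remove the growth of the coefficients. Let

$$
\Phi(z)=\sum_a\frac{a!}{(a+h)!}\Delta_az^{a+h},
$$

so that $\Phi^{(h)}=\Delta$ and $\sum_a|\Phi_a|\le\sum_a(1+a)^{-2}\le2$. Let $T$ be the Taylor polynomial of $\Phi$ at $1$ of degree $h-1$. Put

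$$
\Psi=\Phi-T,\qquad t=\sum_a|T_a|,\qquad\psi(\phi)=\frac{\Psi(e^{i\phi})}{2+t}.
$$

Since $\Psi$ has degree at most $2hm$, we have $|\psi^{(k)}|\le(2hm)^k$ for all $k\ge0$. Let $x_0=\eta\min\{\alpha,1\}$. Integrating $\Delta$ along the circle $h$ times, starting from $1$, gives $|\psi|\le n^{-\eta}$ on $[-x_0,x_0]$.

The function $\log|\Psi|$ is subharmonic, and the Poisson kernel is at least $1/3$ when $|z|\le1/2$. So if $|\psi|\le e^{-\tau}$ on $[-x,x]$, with $\tau\ge0$ and $x\le\pi$, then

$$
\max_{|z|\le1/2}|\Psi(z)|\le(2+t)\,e^{-\tau x/(3\pi)}. \tag{B.1}
$$

Taking $x=x_0$ gives an exponent of order $\min\{\alpha,1\}\log n$. If $\alpha\ge1$, this is at least $c\Gamma$.

Suppose $\alpha<1$. We obtain a second bound by extending the arc. Set

$$
y=\frac{\log n}{\alpha m},\qquad c_1=\frac{\eta}{4(1+\log(1/\eta))},\qquad j=\lfloor c_1K\rfloor,\qquad x=\frac{j+1}{4e^2hm}\le1 .
$$

We claim that $|\psi|\le e^{-j}$ on $[-x,x]$. This is immediate if $x\le x_0$. Otherwise, interpolate $\psi$ at $j+1$ equally spaced points spanning $[-x_0,x_0]$. On $[-x,x]$, the absolute values of the Lagrange basis polynomials sum to at most

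$$
\left(\frac{xj}{x_0}\right)^j\frac{2^j}{j!}\le\left(\frac{2ex}{x_0}\right)^j\le\left(\frac{e+y}\eta\right)^{c_1K}\le n^{\eta/4}.
$$

The interpolant is thus at most $n^{-3\eta/4}\le e^{-j-1}$ in modulus. A divided difference of order $k$ is bounded by $\sup|\psi^{(k)}|/k!$, by the Hermite–Genocchi formula. So the interpolation error is at most $(4hmx)^{j+1}/(j+1)!\le e^{-j-1}$. This proves the claim.

Since $K\to\infty$, we have $jx\ge cK^2/m$. Using the better of the two applications of (B.1), we obtain in all cases

$$
\max_{|z|\le1/2}|\Psi(z)|\le(2+t)e^{-c\Gamma}.
$$

The coefficients of $\Psi$ below degree $h$ are those of $-T$, and $\Psi_h=\Delta(0)/h!$. Cauchy's estimates give

$$
t+\frac{|\Delta(0)|}{h!}\le2^{h+1}(2+t)e^{-c\Gamma}.
$$

If $2^{h+1}e^{-c\Gamma}\le1$, this yields $|\Delta(0)|\le h!\,2^{h+2}e^{-c\Gamma}$. Otherwise the same bound follows from $|\Delta(0)|\le1$. ∎

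### B.2. The Construction

The following lemma modifies the polynomial of Špalek (2008) so that its coefficients have a bounded second moment.

**Lemma B.1.** *There is an absolute constant $C_0\ge1$ such that, for every integer $s\ge1$, some real polynomial $Q$ of degree at most $5s^2$ satisfies*

$$
Q(0)=1,\qquad\sum_a(1+a)^2|Q_a|\le C_0,\qquad|Q(e^{i\phi})|\le(s|\phi|)^s\quad\text{for }|\phi|\le\tfrac12 .
$$

**Proof.** Let $\mathcal X=\{0,2,3,5\}\cup\{1,4,\dots,s^2\}$, and define

$$
Q(z)=30(s!)^2\sum_{x\in\mathcal X}\frac{z^x}{\prod_{x'\in\mathcal X\setminus\{x\}}(x'-x)} .
$$

Then $Q(0)=1$. At $z=e^{i\phi}$, the sum is, up to sign, a divided difference of order $s+3$ of $x\mapsto e^{ix\phi}$. For $|\phi|\le1/2$, this gives

$$
|Q(e^{i\phi})|\le\frac{30(s!)^2|\phi|^{s+3}}{(s+3)!}\le(s|\phi|)^s .
$$

For $1\le j\le s$,

$$
\prod_{0\le k\le s,\ k\ne j}|k^2-j^2|=\frac{(s-j)!\,(s+j)!}2\ge\frac{(s!)^2}2 .
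$$

Hence $|Q_{j^2}|\le60/|(j^2-2)(j^2-3)(j^2-5)|=O(j^{-6})$.

For $x\in\{2,3,5\}$, we have $|Q_x|\le30/\prod_{j\le s}|1-x/j^2|$. This is bounded in $s$, because the infinite product converges to a nonzero limit. Summing these bounds proves the lemma. ∎

**Proof of Theorem 3(ii).** We choose a large absolute constant $C_1$, and then a small $c_0$. Since $\Gamma\le c_0\log n$, we have $\Gamma=\alpha\log n+K^2/m$ and $\alpha\le c_0$. Let $\bar\alpha=2000\alpha\le1/e$, and set

$$
q=\lceil C_1\Gamma\rceil,\qquad s=\left\lfloor\min\left\{\frac1{e\bar\alpha},\ \sqrt{\frac m{10q}}\right\}\right\rfloor .
$$

For small $c_0$ and large $n$, we have $10q\le\log n\le m$, so $s\ge1$. We also have $C_0^q\le\sqrt n$.

Take $Q$ from Lemma B.1 and let $\Delta=(Q/C_0)^q$. Its degree is at most $5s^2q\le m/2$, and $\Delta(1)=0$. The norm $\sum_a(1+a)^2|\Delta_a|$ is submultiplicative, so it is at most $1$. Moreover,

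$$
\Delta(0)=C_0^{-q}\ge\max\{C_0^{-1-C_1\Gamma},\ n^{-1/2}\}.
$$

For $|\phi|\le\bar\alpha$, we have $|\Delta(e^{i\phi})|\le(s\bar\alpha)^{sq}$, where $s\bar\alpha\le1/e$. It remains to show that this is at most $n^{-10}$.

If the first term attains the minimum defining $s$, then

$$
sq\ge\frac{C_1\alpha\log n}{2e\bar\alpha}=\frac{C_1\log n}{4000e},
$$

which suffices for large $C_1$.

If the second term attains it, then $q\ge C_1K^2/m$ gives, for large $C_1$,

$$
sq\ge\frac12\sqrt{\frac{mq}{10}}\ge K\sqrt{\frac{C_1}{40}},\qquad s\le\frac m{K\sqrt{10C_1}}\le\fr
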